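\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[round]{natbib}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf A lower bound for doubly robust calibration from population totals fixed in advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized entropy calibration is doubly robust and needs only population totals, but its variance can be large when the propensity score model is wrong. We ask how much can be gained from more totals or from another estimator. Consider $d$ binary covariates, normal outcomes, and the totals of any $m$ rational-valued functions of the covariates, fixed in advance. For large $d$ and $d<m\le 2^{cd/\log d}$, we construct a population, possibly with empty cells, in which the linear outcome model holds and the participation probabilities lie in a prescribed narrow range. At this population, every confidence interval that is valid under the logistic propensity model has squared length at least $\exp(2^{cd/\log m})$ times the Godambe--Joshi variance, with limiting probability at least $2/3$ as the population grows. Generalized entropy calibration on the main effects loses a factor of at most $\exp(2^{Cd\log d})$. For nearly uniform covariates and $\log m\le cd^{1/3}$, the two factors become $\exp\{c(d/\log m)^{1/2}\}$ and $\exp(Cd^{1/2})$. In contrast, two-step calibration with squared loss requests one total after the sample is seen, and its asymptotic variance under the outcome model never exceeds the Godambe--Joshi variance.
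\end{abstract}

\section{Introduction}

People who choose to answer a survey need not resemble those who do not. The usual correction is calibration weighting \citep{ds92}, which makes weighted sample totals agree with known population totals. For voluntary surveys, \citet{kkq} developed generalized entropy calibration (GEC). Their estimator is consistent under either a linear outcome regression (OR) model or a propensity score (PS) model whose link is determined by the entropy. See \citet{kh14}, \citet{zp17} and \citet{tan20} for related forms of double robustness.

A practical attraction of GEC is that it requires no unit-level data on the nonparticipants. To stabilize the weights, \citet{kkq} also proposed trimming and a second calibration step based on the debiasing constraint of \citet{kkqb}. The second step uses the population total of a function of the fitted propensity score. That total depends on the sample, so it cannot be published beforehand. It is natural to ask whether a richer set of published totals, analyzed in the best possible way, can do the same job.

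Earlier work on the variance of weighting estimators follows two lines. The first shows that a wrong working model can give particular estimators extreme weights \citep{ks07,robins07,schennach07} and offers remedies \citep{cao09,zub15}. Theory for many covariates may exclude the problem by assuming that the limit of the fitted propensity score is bounded below \citep[Assumption 1]{tan20}. The second line studies the loss of precision when the true propensity scores approach zero \citep{kt10,yang26}. We know of no earlier bound of the present kind, which applies to all procedures based on totals although the true scores are nearly constant.

In this paper, we show that published totals cannot replace the second step. With $d$ binary covariates and polynomially many rational-valued totals fixed in advance, validity under the logistic PS model forces a worst-case asymptotic loss that is doubly exponential in $d/\log d$. The worst case is taken over populations that satisfy the OR model and have nearly constant participation probabilities. Up to logarithmic factors in the second exponent, this loss is that of GEC on the main effects. The loss remains superpolynomial for nearly uniform covariates. We also give a version for analysts who assume an upper bound on the true weights.

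The proof constructs two populations that the data cannot distinguish. It is known that finitely many moments may fail to identify a conditional model \citep{dl04}. Here the second population must also have one enormous weight, whichever moments are chosen. Large coefficients in maximum entropy problems were obtained by \citet{sv19} from the ill-conditioned matrices of \citet{av97}, for a specially designed set of constraints. Our main tool, Lemma~\ref{lem:span}, handles arbitrary constraints. For low-degree monomials, a statement of that kind is implicit in \citet{sherstov13}, and geometrically weighted blocks of variables go back at least to \citet{beigel94}. Lower bounds for arbitrary features are also studied in the theory of sign-rank \citep{bj26}, where signs are represented rather than exact zeros. The passage from indistinguishable populations to long intervals follows \citet{pratt61} and \citet{low97}.

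Section 2 gives the setup, and Section 3 bounds the variance of GEC from above. Section 4 contains the lower bound. Two-step calibration is treated in Section 5, and a numerical example in Section 6. Section 7 concludes. The longer proofs are in the Appendix.

\section{Basic setup}

Let $\bx_i=(1,\bz_i^\top)^\top$ with $\bz_i\in\{-1,1\}^d$. We write $\mathcal X$ for the set of the $2^d$ possible values, called cells, and put $p=d+1$. Let $\delta_i$ indicate membership in the voluntary sample $S$. The vectors $(\bx_i,\delta_i,y_i)$, $i=1,\ldots,N$, are independent and identically distributed, with
\begin{equation}
y_i=\mu(\bx_i)+e_i,\qquad e_i\sim N(0,\sigma^2),
\end{equation}
where $e_i$ is independent of $(\bx_i,\delta_i)$ and $\sigma>0$ is known. The target is $Y=\sum_{i=1}^Ny_i$. All stochastic limits are taken as $N\to\infty$ with $d$ fixed.

We call the law of $(\bx_i,\delta_i)$ a \emph{population} and describe it by the pair
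\[
q(\bx)=P(\bx_i=\bx,\ \delta_i=1),\qquad w(\bx)=1/P(\delta_i=1\mid\bx_i=\bx).
\]
Some cells may be empty. On the others we assume $1<w<\infty$. Sums without a range run over the nonempty cells, so that $\sum qw=1$.

Let $G$ be an entropy on $(\omega_0,\infty)$, where $0\le\omega_0\le1$. We assume that $g=G'$ has a positive continuous derivative and that $g(\omega)\to-\infty$ as $\omega\downarrow\omega_0$. The two working models are
\begin{align}
\text{OR model:}\quad&\mu(\bx)=\bx^\top\bbeta,\label{or}\\
\text{PS model:}\quad&g\{w(\bx)\}=\bx^\top\bm\phi\quad\text{on the nonempty cells.}\label{ps}
\end{align}
The logistic link has $g(\omega)=\log(\omega-1)$. The log, probit and complementary log-log links are also covered, as are the empirical likelihood and Hellinger entropies.

Consider weights $\hat\omega_i=\hat\omega(\bx_i)$ that do not depend on the outcomes and satisfy
\begin{equation}
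\sum_{i\in S}\hat\omega_i\bx_i=\sum_{i=1}^N\bx_i.\label{cal}
\end{equation}
Under (\ref{or}), the error of $\widehat Y=\sum_{i\in S}\hat\omega_iy_i$ is conditionally normal with mean zero and variance $\sigma^2(\sum_{i\in S}\hat\omega_i^2-N)$. If $\hat\omega$ converges to $u$, this variance divided by $N$ converges to
\begin{equation}
V(u)=\sigma^2\Big(\sum qu^2-1\Big)=\sigma^2\sum qu(u-1).\label{var}
\end{equation}
Our benchmark is $V(w)$, the bound of \citet{gj65} for a sample with known inclusion probabilities.

Fix $1<a<b$, as close together as desired, and let $\mathcal P$ be the class of populations with $a\le w\le b$. On this class,
\begin{equation}
\sigma^2(a-1)\le V(w)\le\sigma^2(b-1).\label{gj}
\end{equation}
Let $\mathcal P_0\subset\mathcal P$ consist of the populations whose covariate distribution is within total variation distance $d^{-2}$ of the uniform distribution. In $\mathcal P_0$ the covariates behave almost like independent fair coins. The letters $c$ and $C$ denote positive constants that depend only on $a$, $b$ and $g$.

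A sequence of intervals $I_N$ is \emph{valid up to $M$} if, for every population satisfying (\ref{ps}) with $w\le M$ and for every $K<\infty$,
\begin{equation}
\liminf_{N\to\infty}\ \inf_{\max|\mu|\le K}P(Y\in I_N)\ge0.95.\label{valid}
\end{equation}
It is \emph{valid} if this holds for all $M$. No uniformity over populations is required. We say that $I_N$ has \emph{inflation at least $R$} at a population if, under (\ref{or}) with any $\bbeta$, its length satisfies
\begin{equation}
\liminf_{N\to\infty}P\{|I_N|^2>R\,N\,V(w)\}\ge2/3.
\end{equation}

Calibration weights give valid intervals in a simple way. Let $N_{\bx}$ and $n_{\bx}$ be the population and sample counts in a cell, and let $\bar y(\bx)$ be the sample mean there. With probability tending to one, the poststratification weights $\tilde w(\bx)=N_{\bx}/n_{\bx}$ are defined in all nonempty cells. Put $\|v\|_S^2=\sum n_{\bx}v(\bx)^2$ and $\hat e=\min_{\bbeta}\|\bar y-\bx^\top\bbeta\|_S$, and consider
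\begin{equation}
\widehat Y\pm\Big\{1.96\,\sigma\Big(\sum_{i\in S}\hat\omega_i^2-N\Big)^{1/2}+\hat e\log N\Big\}.\label{ci}
\end{equation}
By (\ref{cal}) and the Cauchy--Schwarz inequality, the conditional bias of $\widehat Y$ is at most $\|\hat\omega-\tilde w\|_S(\hat e+\|\bar y-\mu\|_S)$ in absolute value. Here $\|\bar y-\mu\|_S=O_p(1)$, uniformly in $\mu$. If $\hat\omega-w=O_p(N^{-1/2})$ under the PS model, then $\|\hat\omega-\tilde w\|_S=O_p(1)$ as well, and (\ref{valid}) follows. Under the OR model the bias vanishes and $\hat e=O_p(1)$. The interval then has the stated coverage, and its squared length is $3.92^2NV(u)\{1+o_p(1)\}$. Thus inflation corresponds to the variance ratio $V(u)/V(w)$, apart from a numerical factor.

\section{Generalized entropy calibration}

The GEC weights minimize $\sum_{i\in S}G(\omega_i)$ subject to (\ref{cal}). Their limit $u$ minimizes $\sum qG(u)$ under the corresponding population constraint. It is the unique solution of
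\begin{equation}
\sum q(u-w)\bx=\bm0,\qquad g\{u(\bx)\}=\bx^\top\bm\lambda\ \text{ for some }\bm\lambda.\label{limit}
\end{equation}
By the implicit function theorem, $\hat\omega-u=O_p(N^{-1/2})$. Under the PS model $u=w$, so the interval (\ref{ci}) is valid. When the PS model is wrong, $u$ can leave the range $[a,b]$. The following theorem limits how far it can go.

\begin{theorem}\label{thm:upper}
Let $u$ solve (\ref{limit}), and let $\Delta=g(b)-g(a)$.
\begin{enumerate}
\item[(a)] For every population in $\mathcal P$, $\ \max g(u)\le g(a)+p^{p/2+1}\Delta$.
\item[(b)] For $d\ge3$ and every population in $\mathcal P_0$, $\ \max g(u)\le g(a)+Cd^{1/2}$.
\end{enumerate}
\end{theorem}

Since $\sum qu=1$, we have $V(u)\le\sigma^2(\max u-1)$. For the logistic link, the ratio $V(u)/V(w)$ is therefore at most $\exp(p^{p/2+1}\Delta)$ on $\mathcal P$ and at most $\exp(Cd^{1/2})$ on $\mathcal P_0$.

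An analyst who assumes $w\le M$, where $M>b$, can trim as in \citet{kkq} by adding the constraint $\omega_i\le2M$. Under the PS model with $w\le M$, this constraint is inactive with probability tending to one, so (\ref{ci}) is valid up to $M$. On $\mathcal P$, the weights $\tilde w$ are feasible with probability tending to one, and the variance ratio is at most $2M/(a-1)$. This bound involves the assumed limit $M$ and not the actual limit $b$.

\section{Lower bound for arbitrary totals}

Suppose now that an agency fixes any function $\bh:\mathcal X\to\mathbb Q^m$ having $\bx$ as a subvector. It may contain cross-tabulations, counts of subpopulations or rounded scores from earlier surveys. The analyst observes
\begin{equation}
N,\qquad\{(\bx_i,y_i):i\in S\},\qquad\sum_{i=1}^N\bh(\bx_i),\label{data}
\end{equation}
and may use these data in any way. For example, the extra totals may be used to test the PS model, and the outcomes may be used to choose the weights.

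Let $\nu_0$ and $\eta$ be the midpoint and half-length of the interval with endpoints $g\{(2a+b)/3\}$ and $g\{(a+2b)/3\}$. For $M>b$, define
\[
F_M=\frac{g(M)-\nu_0}{\eta}>1,\qquad c_0=\frac{b-a}{4b^2}.
\]
For the logistic link, $F_M$ is of order $\log M$.

\begin{theorem}\label{thm:lower}
Let $\bh:\mathcal X\to\mathbb Q^m$ contain $\bx$, and let $b<M<\infty$.
\begin{enumerate}
\item[(a)] Suppose that $B=112\lceil\log_2m\rceil\lceil\log_2F_M\rceil\le d$. There is a population in $\mathcal P$ at which every interval based on (\ref{data}) and valid up to $M$ has inflation at least $c_0M2^{-B}$.
\item[(b)] Suppose that $6F_M^2\log m\le d$. There is a population in $\mathcal P_0$ at which every such interval has inflation at least $c_0M/(2m^4)$.
\end{enumerate}
\end{theorem}

Taking $M$ as large as the conditions allow gives the cost of validity under the whole PS model.

\begin{corollary}\label{cor}
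Let $d\ge C$, let $\bh:\mathcal X\to\mathbb Q^m$ contain $\bx$, and consider the valid intervals based on (\ref{data}). In (a) and (b), let the link be logistic, log, probit or complementary log-log.
\begin{enumerate}
\item[(a)] If $\log_2m\le d/(500\log_2d)$, there is a population in $\mathcal P$ at which all of them have inflation at least
\[
\exp\big\{2^{\,d/(250\log_2m)}\big\}.
\]
\item[(b)] If $\log m\le cd^{1/3}$, there is a population in $\mathcal P_0$ at which all of them have inflation at least $\exp\{c(d/\log m)^{1/2}\}$.
\item[(c)] Let $g$ be bounded above, as for the empirical likelihood and Hellinger entropies. If $\log m\le cd$, then for every $R$ there is a population in $\mathcal P_0$ at which all of them have inflation at least $R$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} compares these bounds with Section 3. When $m$ is polynomial in $d$, the second exponents in the first row differ by a factor of order $\log^2d$, and the exponents in the second row differ by a factor of order $(\log d)^{1/2}$. The third row follows from Theorem~\ref{thm:lower}(a). Within its range, trimming is optimal up to a factor $M^{o(1)}$ whenever $\log m\,\log\log M=o(\log M)$.

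\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Class&Validity&Any interval&GEC on $\bx$&Range of the lower bound\\
\midrule
$\mathcal P$&all $M$&$\ge\exp(2^{cd/\log m})$&$\le\exp(2^{Cd\log d})$&$\log m\le cd/\log d$\\
$\mathcal P_0$&all $M$&$\ge\exp\{c(d/\log m)^{1/2}\}$&$\le\exp(Cd^{1/2})$&$\log m\le cd^{1/3}$\\
$\mathcal P$&up to $M$&$\ge Mm^{-C\log\log M}$&$\le CM$ (trimmed)&$\log m\,\log\log M\le cd$\\
\bottomrule
\end{tabular}
\caption{Worst-case inflation under the logistic link, for large $d$ and $M$.}
\label{tab}
\end{table}

The main step in the proof is the following fact about the cube. It places no condition on the function $\bH$.

\begin{lemma}\label{lem:span}
Let $m>d$ and $k=112\lceil\log_2m\rceil$, and let $L\ge1$ be an integer with $kL\le d$. For every $\bH:\mathcal X\to\mathbb R^{m^2}$ there are a cell $\bx^0$, a function $f(\bx)=\bx^\top\bgamma$ and coefficients $\alpha(\bx)$ such that
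\begin{equation}
\bH(\bx^0)=\sum_{\bx:\,|f(\bx)|\le1}\alpha(\bx)\bH(\bx),\label{span}
\end{equation}
with $f(\bx^0)\ge2^L$ and $\|\alpha\|_1\le2^{kL}$.
\end{lemma}

To see how the lemma is used, take a multiple of $f$ as the index of a PS model. The cells with $|f|\le1$ then have moderate weights, while $\bx^0$ has weight $M$. By (\ref{span}), nearly all nonparticipants in cell $\bx^0$ can be removed, and the numbers in the moderate cells adjusted, without changing the totals or the sample. The result is a population in $\mathcal P$. An analyst who samples from it cannot rule out the original population, in which a few volunteers represent many people.

\begin{remark}
The bounds of Theorem~\ref{thm:lower} also hold for the variance ratio of any weights that are computed from (\ref{data}) without the outcomes and give a consistent estimator of $Y/N$, for every $\mu$, under the PS model with $w\le M$. See Step 4 of the proof.
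\end{remark}

\begin{remark}
Some restriction on the values of $\bh$ is needed. If a real function takes values that are linearly independent over $\mathbb Q$, its exact total reveals every cell count. The order of the choices also matters: $\bh$ is fixed first, the population is chosen next, and then $N\to\infty$. The theorem does not cover a list designed from the exact covariate distribution. The sample sizes needed to approach the limit may be very large.
\end{remark}

\section{Two-step calibration}

We now allow the analyst to request one total. Let $\hat\omega_1$ be the GEC weight function of Section 3. We apply the second step of \citet{kkq} with squared loss, using $\bx$ in both steps. The final weights $\hat\omega_{2i}$ minimize $\sum_{i\in S}\omega_i^2$ over real weights subject to (\ref{cal}) and
\begin{equation}
\sum_{i\in S}\omega_i\hat\omega_1(\bx_i)=\sum_{i=1}^N\hat\omega_1(\bx_i).\label{debias}
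\end{equation}
The next result is the usual projection argument for minimum variance weights \citep{robins07,zub15}. We record it to complete the comparison.

\begin{theorem}\label{thm:two}
With the weights $\hat\omega_{2i}$, the interval (\ref{ci}) is valid. For every population,
\[
\sigma^2\Big(N^{-1}\sum_{i\in S}\hat\omega_{2i}^2-1\Big)\le V(w)+o_p(1).
\]
\end{theorem}

Thus $d+1$ published totals and one requested total give a variance ratio of at most one under the OR model. For the logistic link, Corollary~\ref{cor}(a) shows that keeping the inflation bounded with published totals alone takes at least $2^{cd/\log d}$ of them. Publishing all $2^d$ cell counts suffices, by poststratification.

\section{Numerical example}

The constants in Theorem~\ref{thm:lower} are large, but for GEC the mechanism can be seen in a small table. Take 14 regions and 14 age groups, coded by 26 binary covariates, and calibrate on the two margins with the logistic link. Let the nonempty cells be $(j,j)$ and $(j,j+1)$, with indices modulo 14. The true odds $w-1$ equal $100$ on the diagonal and $100\Gamma$ off it, where $\Gamma\ge2$.

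Set $u-1=96\Gamma$ off the diagonal and $u-1=104$ in 13 diagonal cells. In the last diagonal cell, set
\[
u-1=96\Gamma\,(96\Gamma/104)^{13}.
\]
The alternating sum of $\log(u-1)$ around the cycle of 28 cells is zero, so $\log(u-1)$ is additive in region and age. Choose $q$ proportional to $1/|u-w|$. Then $q(u-w)$ has zero row and column sums, and $u$ solves (\ref{limit}).

Formula (\ref{var}) gives $V(u)/V(w)\approx6.4$ for $\Gamma=2$ and $V(u)/V(w)\approx5.3\times10^4$ for $\Gamma=4$. These are limiting values. Already for $\Gamma=2$, the exceptional cell contains only one volunteer in about $2.8$ million.

\section{Concluding Remark}

For binary covariates and the worst-case asymptotic criterion used here, the instability of GEC under a wrong logistic model is shared by every valid procedure based on a moderate number of totals fixed in advance. The debiasing constraint (\ref{debias}) removes it because that total is chosen after the propensity score has been fitted. By this criterion, an agency that cannot release unit-level data helps more by answering one query than by publishing many more tables.

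We have not determined the exact dependence on $m$. In particular, we do not know whether the factor $\exp(2^{cd/\log m})$ can be replaced by $\exp(2^{cd})$ for all $m\le2^{cd}$. Finite-sample versions, and lists adapted to the population, also remain open.

\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{thm:upper}}

Write $g\{u(\bx)\}-g(a)=\bx^\top\bgamma=v(\bx)$ and $r=q(u-w)$, so that $\sum r\bx=\bm0$.

(a) If $u(\bx^0)\le b$, then $v(\bx^0)\le\Delta$. Suppose that $u(\bx^0)>b$, so that $r(\bx^0)>0$. Every vector in a linear subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree with it in sign \citep[Lemma 2.1]{env21}. Hence there is a relation $\sum\alpha\bx=\bm0$ of minimal support with $\alpha(\bx^0)>0$ and with $\alpha r>0$ wherever $\alpha\ne0$. Its support has at most $p+1$ cells. By Cramer's rule and Hadamard's inequality, we may take its entries to be integers of absolute value at most $p^{p/2}$. Now $v>0$ where $\alpha>0$, and $v<\Delta$ where $\alpha<0$. Since $\sum\alpha v=0$,
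\[
v(\bx^0)\le\sum_{\alpha>0}\alpha v=\sum_{\alpha<0}|\alpha|v\le p^{p/2+1}\Delta.
\]

(b) In cells where $(1+a)/2\le u\le b+1$, both $|v|$ and $|u-w|$ are at most $C$. In the other cells, $(u-w)v\ge c|v|$. Since $\sum q(u-w)v=0$, we obtain $\sum q|v|\le C$, and hence $\sum qw|v|\le C$. Under the uniform distribution, Khintchine's inequality gives $E|v|\ge\|\bgamma\|_2/\sqrt3$. Also $\max|v|\le p^{1/2}\|\bgamma\|_2$. For $d\ge3$, it follows that
\[
\sum qw|v|\ge(3^{-1/2}-d^{-2}p^{1/2})\|\bgamma\|_2\ge\|\bgamma\|_2/3.
\]
Thus $\|\bgamma\|_2\le C$ and $\max v\le Cd^{1/2}$.\qed

\subsection*{Proof of Lemma \ref{lem:span}}

We identify $\bx$ with $\bz$. Let $D$ denote Hamming distance and $\preceq$ the positive semidefinite order. Put $t=2m^3$. Note that $k$ is a multiple of 8 and that $m>d\ge k\ge112$.

\emph{Step 1: one block.} Let $0\le s\le k$, and attach a positive semidefinite matrix $\Sigma(\bv)$ of order $m^2$ to each $\bv\in\{-1,1\}^s$. We claim that, for uniformly distributed $\bv^0$,
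\begin{equation}
\Sigma(\bv^0)\preceq t\sum_{\bv:\,|D(\bv,\bv^0)-s/2|\le k/8}\Sigma(\bv)\label{block}
\end{equation}
with probability at least $1-2/m$. This is trivial for $s=0$. For $s\ge1$ we use a leave-one-out argument for leverages, as in \citet{cohen15}.

Draw $\bv^1,\ldots,\bv^t$ uniformly and independently of each other and of $\bv^0$. Put $\Sigma_+=\sum_{i=0}^t\Sigma(\bv^i)$ and $\tau_i=\operatorname{tr}\{\Sigma_+^\dagger\Sigma(\bv^i)\}$, where $\dagger$ denotes the Moore--Penrose inverse. The $\tau_i$ are nonnegative and exchangeable, and their sum is at most $m^2$. By Markov's inequality,
\[
P(\tau_0>1/2)\le2m^2/(t+1)<1/m.
\]
The range of $\Sigma(\bv^0)$ lies in that of $\Sigma_+$, so $\Sigma(\bv^0)\preceq\tau_0\Sigma_+$. If $\tau_0\le1/2$, this gives $\Sigma(\bv^0)\preceq\sum_{i=1}^t\Sigma(\bv^i)$. By Hoeffding's inequality, the probability that $|D(\bv^i,\bv^0)-s/2|>k/8$ for some $i\ge1$ is at most
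\[
2te^{-k/32}\le4m^3m^{-5}\le1/m.
\]
Outside these two events (\ref{block}) holds, the factor $t$ allowing for repeated draws. Since (\ref{block}) involves only $\bv^0$, the claim follows.

\emph{Step 2: the linear function.} Take $L$ disjoint blocks of $k$ coordinates, and let $\bz^0$ be uniform on $\{-1,1\}^d$. Let $D_j(\bz)$ be the Hamming distance between $\bz$ and $\bz^0$ in block $j$. Define the integer-valued affine functions
\[
\varrho_0=0,\qquad\varrho_j=2\varrho_{j-1}+D_j-k/4\quad(j=1,\ldots,L),
\]
and put $f=-8\varrho_L/k$. Since $D_j(\bz^0)=0$, we have $f(\bz^0)=2(2^L-1)\ge2^L$.

Let $A_j$ be the set of points that agree with $\bz^0$ outside the first $j$ blocks and satisfy $|\varrho_i|\le k/8$ for all $i\le j$. Then $A_0=\{\bz^0\}$, and $|f|\le1$ on $A_L$. For a set $A$, write $W(A)=\sum_{\bz\in A}\bH(\bz)\bH(\bz)^\top$.

\emph{Step 3: from one block to the next.} Fix $j$ and an integer $r$ with $|r|\le k/8$. Put $s=k/2-4r$, which lies in $[0,k]$, and let $J$ consist of the first $s$ coordinates of block $j$. For $\bv\in\{-1,1\}^J$, form the set $A_{j,r}(\bv)$ by taking all points of $A_{j-1}$ with $\varrho_{j-1}=r$ and overwriting their coordinates in $J$ by $\bv$.

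The map $\bv\mapsto A_{j,r}(\bv)$ depends on $\bz^0$ only through its coordinates outside $J$. Conditionally on those coordinates, we may therefore apply Step 1 with $\Sigma(\bv)=W\{A_{j,r}(\bv)\}$ and $\bv^0=\bz^0_J$. There are $L(k/4+1)\le d/2$ pairs $(j,r)$, and $(d/2)(2/m)<1$. Hence some $\bz^0$ satisfies (\ref{block}) for all pairs at once. Fix such a point.

As $r$ varies, the sets $A_{j,r}(\bz_J^0)$ partition $A_{j-1}$. On $A_{j,r}(\bv)$ we have
\[
\varrho_j=2r+D(\bv,\bz_J^0)-k/4=D(\bv,\bz_J^0)-s/2.
\]
Thus every set that appears on the right side of (\ref{block}) is contained in $A_j$. These sets are disjoint for different pairs $(r,\bv)$. Summing (\ref{block}) over $r$ gives $W(A_{j-1})\preceq tW(A_j)$, and so
\begin{equation}
\bH(\bz^0)\bH(\bz^0)^\top\preceq t^LW(A_L).\label{chain}
\end{equation}

\emph{Step 4: the coefficients.} By (\ref{chain}), $\bH(\bz^0)=W(A_L)\bm\xi$ for some $\bm\xi$. Set $\alpha(\bz)=\bm\xi^\top\bH(\bz)$ on $A_L$ and $\alpha=0$ elsewhere. Then (\ref{span}) holds, and (\ref{chain}) gives
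\[
\|\alpha\|_2^4=\{\bm\xi^\top\bH(\bz^0)\}^2\le t^L\|\alpha\|_2^2.
\]
Since $|A_L|\le2^{kL}$ and $t\le2^k$, we conclude that $\|\alpha\|_1\le(2^{kL}t^L)^{1/2}\le2^{kL}$.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $\bH$ list the $m^2$ entries of $\bh\bh^\top$. Because $\bh$ contains the intercept, $\bH$ contains both $\bh$ and the constant one.

\emph{Step 1: two populations.} Suppose that (\ref{span}) holds with $f(\bx^0)\ge F_M$. The constant component gives $\|\alpha\|_1\ge1$. At $\bx^0$ and on $\{|f|\le1\}$, define $u$ by
\[
g\{u(\bx)\}=\nu_0+\eta F_M\,f(\bx)/f(\bx^0).
\]
Then $u(\bx^0)=M$, and $(2a+b)/3\le u\le(a+2b)/3$ where $|f|\le1$. Put $w=b$ where $\alpha>0$. Put $w=a$ where $\alpha<0$ and at $\bx^0$. Define
\[
q(\bx^0)=\frac1{Z(M-a)},\qquad q(\bx)=\frac{|\alpha(\bx)|}{Z|u(\bx)-w(\bx)|}\quad\text{where }\alpha(\bx)\ne0,
\]
with $q=0$ elsewhere and $Z$ chosen so that $\sum qw=1$. By (\ref{span}),
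\begin{equation}
\sum q(u-w)\bH=\bm0.\label{match}
\end{equation}
In particular $\sum qu=1$. Thus $(q,w)$ is a population in $\mathcal P$, and $(q,u)$ is a population that satisfies the PS model with $1<u\le M$. Moreover,
\[
Z\le\frac a{M-a}+\frac{3b\|\alpha\|_1}{b-a}\le\frac{4b\|\alpha\|_1}{b-a}.
\]
The cell $\bx^0$ alone contributes at least $\sigma^2M/Z$ to $V(u)$. By (\ref{gj}),
\begin{equation}
V(u)/V(w)\ge c_0M/\|\alpha\|_1.\label{ratio}
\end{equation}
For part (a), Lemma~\ref{lem:span} with $L=\lceil\log_2F_M\rceil$ makes this ratio at least $c_0M2^{-B}$.

For part (b), the assumptions imply $m>d>6\log m$, so $m\ge5$. Among the values of $\bH$, choose a basis of their span with maximal volume. It comes from at most $m^2$ cells. By Cramer's rule, every value of $\bH$ has coordinates in $[-1,1]$ in this basis. Put
\[
f(\bx)=\bz^\top\bz^0/(6d\log m)^{1/2}.
\]
If one of $\bz$ and $\bz^0$ is fixed and the other is uniform, Hoeffding's inequality gives $P(|f|>1)\le2m^{-3}$. We can therefore choose $\bz^0$ so that $|f|\le1$ at all basis cells. Then (\ref{span}) holds with $\|\alpha\|_1\le m^2$ and $f(\bx^0)=\{d/(6\log m)\}^{1/2}\ge F_M$.

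Construct the two populations as above. Mix each of them, with weight $\epsilon=1/(2d^2)$, with the population that has uniform covariates on $\{|f|\le1\}$ and participation probability $1/u$. Denote the mixtures again by $(q,w)$ and $(q,u)$. They share the same $q$ and satisfy (\ref{match}), and still $a\le w\le b$. The covariate distribution of $(q,w)$ is within $\epsilon+2m^{-3}\le d^{-2}$ of uniform, so this population is in $\mathcal P_0$. The bound (\ref{ratio}) is multiplied by $\epsilon$ and is at least $c_0M/(2m^4)$.

\emph{Step 2: the data do not distinguish them.} Give both populations the regression function $\mu_0(\bx)=\bx^\top\bbeta$. The sample has the same law under both, since its law depends only on $q$ and $\mu_0$. Given the sample, the remaining datum $\sum_{i\notin S}\bh(\bx_i)$ is a sum of $n_0=N-|S|$ independent vectors. The cells of the nonparticipants have probabilities proportional to $q(w-1)$ or to $q(u-1)$. The two laws of a summand therefore have the same support, and by (\ref{match}) they have the same mean and covariance.

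Since $\bh$ is rational, the differences of the support points generate a lattice. After an affine change of coordinates, the support lies in $\mathbb Z^r$ and its differences generate $\mathbb Z^r$. Let $\bm\kappa$ be the common mean, and let $\varphi$ be the centered normal density with the common covariance. The lattice local limit theorem \citep[Theorem 22.1]{br76} states that the sum $\bm T$ satisfies
\[
\sup_{\bv\in\mathbb Z^r}\big|n_0^{r/2}P(\bm T=\bv)-\varphi\{n_0^{-1/2}(\bv-n_0\bm\kappa)\}\big|\to0\qquad(n_0\to\infty)
\]
under either law. We sum the difference of the two probability functions over $\|\bv-n_0\bm\kappa\|_2\le Kn_0^{1/2}$, bound the rest by Chebyshev's inequality, and let $K\to\infty$. Since $n_0\to\infty$ in probability, the total variation distance between the two laws of (\ref{data}) tends to zero.

\emph{Step 3: the length of a valid interval.} Work under $(q,u)$, and write $V=V(u)$ and $u_i=u(\bx_i)$. Then
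\begin{equation}
E(\delta_iu_i-1)^2=E\{(1-\delta_i)u_i\}=V/\sigma^2.\label{mom}
\end{equation}
For $|t|\le1$, put $\theta=t\sigma^2(NV)^{-1/2}$ and generate the outcomes with regression function $\mu_0+\theta(u-1)$. Define $y_i'=y_i-\theta(1-\delta_i)u_i$. Replacing $y_i$ by $y_i'$ does not change the data, and
\[
Y=\sum_{i=1}^Ny_i'+t\ell_N,\qquad\ell_N=\frac{\sigma^2}{(NV)^{1/2}}\sum_{i=1}^N(1-\delta_i)u_i=(NV)^{1/2}\{1+o_p(1)\}.
\]
Let $Q_t$ be the law of $(\bx_i,\delta_i,y_i')_{i\le N}$, and let $E_t$ be the event $\sum_{i=1}^Ny_i'+t\ell_N\in I_N$. Validity gives $\liminf Q_t(E_t)\ge0.95$.

Under $Q_t$, the conditional mean of $y_i'$ is $\mu_0(\bx_i)+\theta(\delta_iu_i-1)$. By (\ref{mom}), $\log(dQ_0/dQ_t)$ converges in law to $N(-t^2/2,t^2)$ under $Q_t$. Apply the Neyman--Pearson lemma to the test that rejects $Q_t$ outside $E_t$. It gives
\[
\liminf Q_0(E_t)\ge\Phi(\zeta-|t|),\qquad\zeta=\Phi^{-1}(0.95).
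\]
The set of $t\in[-1,1]$ for which $E_t$ occurs has length at most $\min(2,|I_N|/\ell_N)$. By Fubini's theorem, Fatou's lemma and the concavity of $\Phi$ on $[0,\infty)$,
\[
\liminf E_{Q_0}\min(2,|I_N|/\ell_N)\ge2\int_0^1\Phi(\zeta-t)\,dt\ge\Phi(\zeta)+\Phi(\zeta-1)>1.68.
\]
The expectation is at most $1+Q_0(|I_N|^2>NV)+o(1)$. Hence $\liminf Q_0(|I_N|^2>NV)>2/3$. By Step 2, the same inequality holds under $(q,w)$. The inflation at $(q,w)$ is thus at least $V(u)/V(w)$, and Step 1 completes the proof of the theorem.

\emph{Step 4: the claim in Remark 1.} Under $(q,u)$, apply consistency with $\mu=0$ and with $\mu$ equal to the indicator of a cell, using the same errors $e_i$. Taking the difference shows that the weights in that cell sum to $Nqu+o_p(N)$. By the Cauchy--Schwarz inequality, $N^{-1}\sum_{i\in S}\hat\omega_i^2\ge\sum qu^2-o_p(1)$. Step 2 transfers this inequality to $(q,w)$.\qed

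\subsection*{Proof of Corollary \ref{cor}}

For the four links in (a) and (b), $g$ is unbounded and $g(M)\le\log M$ for large $M$. Thus $M\ge\exp(\nu_0+\eta F_M)$ when $F_M$ is large.

(a) Put $s=d/(250\log_2m)$, so that $2^s\ge d^2$. Let $L=\lfloor d/(112\lceil\log_2m\rceil)\rfloor$, which is at least $1.1s-1$, and choose $M$ with $F_M=2^L$. Then $B\le d$. Theorem~\ref{thm:lower}(a) gives inflation at least $c_02^{-d}\exp(\nu_0+\eta2^L)$, which exceeds $\exp(2^s)$ for large $d$.

(b) Choose $M$ with $F_M=\{d/(6\log m)\}^{1/2}$. If $c$ is small, then $4\log m\le\eta F_M/3$. For large $d$, Theorem~\ref{thm:lower}(b) gives inflation at least $\exp(\eta F_M/2)$.

(c) Here $F=\sup_MF_M$ is finite. If $\log m\le d/(6F^2)$, Theorem~\ref{thm:lower}(b) applies to every $M>b$.\qed

\subsection*{Proof of Theorem \ref{thm:two}}

With probability tending to one, $\hat\omega_1$ and $\tilde w$ are defined in all nonempty cells. The weights $\tilde w$ reproduce the population total of every function of $\bx$, so they satisfy (\ref{cal}) and (\ref{debias}). The minimum norm solution $\hat\omega_2$ is therefore the orthogonal projection of $\tilde w$, for the norm $\|\cdot\|_S$, onto the span of $\hat\omega_1$ and the components of $\bx$. Hence
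\[
\|\hat\omega_2\|_S^2\le\|\tilde w\|_S^2=N\sum qw^2+o_p(N),
\]
which is the stated inequality. Under the PS model, $\|\hat\omega_2-\tilde w\|_S\le\|\hat\omega_1-\tilde w\|_S=O_p(1)$, and validity follows as in Section 2.\qed

\end{document}
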